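\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{\huge A short convergence proof, under a sharp gain condition, for scale-free aerial control of a ground formation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for the controller of Aranda, Mezouar, L\'opez-Nicol\'as and Sag\"u\'es, in which aerial cameras steer overlapping groups of unicycle robots toward a shape of free size. Their theorem is stated for all gains. In that form it is false: every admissible topology and pair of gains has an image scale at which some smooth trajectory never approaches the shape. We prove the theorem for bounded image scales that stay away from zero, under an explicit gain condition that is necessary and sufficient for convergence at all such scales up to a given bound. The proof writes the motion goals as a sum of orthogonal projections and combines two differential inequalities. It uses no invariance principle and no geometric study of equilibria. Under the gain condition, every Carath\'eodory trajectory converges exponentially in position to a copy of the shape, of size zero in degenerate cases. Only two of the five original topological conditions are needed.
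\end{abstract}

\section{Introduction}
Formation shape control asks a team of robots to arrange itself as a translated, rotated and scaled copy of a template. Cameras suit this task, since they need not measure distances. In the scheme of Aranda \emph{et al.} \cite{Aranda19}, each of several aerial cameras fits a similarity to the robots it controls, and each unicycle robot steers along the sum of the corrections it receives. The main result, \cite[Theorem~1]{Aranda19}, asserts that the positions converge to the desired shape for every fixed topology satisfying five conditions, TC1--TC5.

The proof in \cite{Aranda19} has three ingredients. It differentiates a cost through the optimal similarities, applies the invariant set theorem, and excludes unwanted equilibria by referring to a geometric analysis in \cite{Aranda15}. We know of no later proof for this controller. The proof below needs none of the three ingredients.

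\noindent\textbf{A correction to the statement:} The control law is discontinuous, so the invariant set theorem does not apply to it, and the theorem as printed is in fact false (Section~\ref{snec}). We therefore add one inequality on the gains, and show for each topology that it cannot be relaxed. We also make explicit that the image scales stay between positive bounds. The controller is unchanged, and the initial positions and headings are arbitrary.

\noindent\textbf{Related literature:} The linear algebra we use is known. Planar similarity fitting is complex linear regression \cite{Dryden98}, and shapes are described as kernels of complex matrices in \cite{Lin14}. Sums of local projectors, and their kernels under overlap conditions, appear in manifold learning \cite{Zhang04,Ye07}. Formation costs have been summed over cliques \cite{Sakurama19}, simplices \cite{Cao26} and triads \cite{Aranda21}, and the last of these works shows that its gradient law is linear.

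For unicycles, \cite{Zhao18} preserves the convergence of a gradient law by projecting it on the heading, and \cite{Fathian18} applies this to shapes of free size. Those results concern a different controller, whose speed fades as the goal moves to the robot's side. The robustness result \cite[Theorem~2]{Fathian18} assumes that the misalignment stays away from $\pi/2$, which can fail here. The closest precedent for our argument is due to Roza, Maggiore and Scardovi \cite{Roza16}. They prove rendezvous under a smooth law with a sufficiently large turning gain, using a Lyapunov function that combines a position cost with the components of the commands along the headings. We borrow that idea, with a different heading term.

\noindent\textbf{Statement of contributions:}\\
$\bullet$ We take as heading term the rate at which the cost is dissipated, up to gains. Subtracting a small multiple of it from the cost gives a strict Lyapunov function under the gain condition. The whole proof consists of Lemmas~\ref{llin} and~\ref{lineq} and Theorem~\ref{tmain}.\\
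$\bullet$ Under that condition we obtain an exponential rate and a limit for each position, with time-varying scales and without TC3--TC5.\\
$\bullet$ We show by explicit trajectories that the condition is sharp. The convergence proof does not depend on these examples.

\section{System description and assumptions}
\label{ssys}
We identify the ground plane with $\mathbb{C}$ and write $\ip{y}{z}=\mathrm{Re}(y^{*}z)$ for both scalars and vectors.\\
\textbf{Task:} There are $n\geq3$ robots, with positions $x\in\mathbb{C}^n$. The template $c\in\mathbb{C}^n$ has distinct entries. The configurations with the desired shape form the subspace
\[
\mathcal{D}=\{b\mathbf{1}+hc:\ b,h\in\mathbb{C}\}.
\]
Remark~\ref{rsize} discusses the degenerate size $h=0$.\\
\textbf{Vehicle dynamics:} Robot $i$ has a unit heading vector $u_i\in\mathbb{C}$ and real inputs $v_i,\omega_i$:
\begin{equation}
\dot x_i=v_iu_i,\qquad \dot u_i=\iu\,\omega_iu_i.
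\label{euni}
\end{equation}
\textbf{Topology:} Camera $j\in\{1,\dots,m\}$ controls a fixed set $S_j$ of robots. Two cameras are adjacent when they share at least two robots. The class $\mathcal{Q}$ consists of the topologies in which the camera graph is connected (TC1) and the sets $S_j$ cover the team (TC2). The theorem of \cite{Aranda19} concerns the subclass $\mathcal{P}$ in which, moreover, two cameras share either two robots or none (TC3), no robot has three cameras (TC4), and the graph is a tree (TC5).\\
\textbf{Perception:} Camera $j$ has an unknown image scale $r_j(t)$, in pixels per meter. It may be any measurable function with $0<r_-\leq r_j(t)\leq r_+$.\\
\textbf{Trajectories:} A trajectory is a Carath\'eodory solution on $[0,\infty)$: it is locally absolutely continuous and obeys the closed-loop equations almost everywhere. This notion retains the rule of \cite{Aranda19} that a robot turns in place when its goal is exactly to its side. Like \cite{Aranda19}, we do not prove existence in continuous time. Corollary~\ref{csample} treats the sampled implementation, where existence and uniqueness are automatic.

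\section{Motion goals and ground robot control}
We recall the controller of \cite{Aranda19} in ground coordinates. Camera $j$ chooses $b_j,h_j\in\mathbb{C}$ to minimize $\sum_{i\in S_j}|b_j+h_jc_i-x_i|^2$, and assigns the goals $x_i^{d,j}=b_j+h_jc_i$. Fitting in the image gives the same goals, because the image is a similar copy of the ground. The cost and the summed motion vectors are
\[
V=\frac12\sum_{j}\sum_{i\in S_j}|x_i^{d,j}-x_i|^2,\quad
g_i=\sum_{j:\,i\in S_j}(x_i^{d,j}-x_i).
\]
Robot $i$ obtains $\bar r_ig_i$, where $\bar r_i$ is the mean scale of its cameras. Given gains $k_v,k_\omega>0$, put $k_i=k_v\bar r_i$ and $k_\pm=k_vr_\pm$, so that $k_-\leq k_i(t)\leq k_+$.

\noindent\textbf{Control law:} Let $\rho_i=|g_i|$ and write
\begin{equation}
g_i=\rho_ie^{\iu\delta_i}\sigma_iu_i,\qquad |\delta_i|\leq\pi/2,
\label{epolar}
\end{equation}
with $\sigma_i=1$ if $\ip{u_i}{g_i}>0$ and $\sigma_i=-1$ otherwise. Set $\delta_i=0$ if $g_i=0$. Thus $\delta_i$ is the angle from the robot's axis to its motion vector. With $\sign0=0$, the law is
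\begin{equation}
v_i=k_i\rho_i\sign\ip{u_i}{g_i},\qquad \omega_i=k_\omega\delta_i.
\label{elaw}
\end{equation}
In the notation of \cite{Aranda19}, $\rho_{mi}=\bar r_i\rho_i$, $\ip{u_i}{g_i}=-\rho_i\cos\alpha_{mi}$, and $\delta_i=\alpha_{di}-\alpha_{mi}$ modulo $2\pi$.

\section{Stability analysis}
Two lemmas prepare the theorem. The first is the only step that uses the topology.

\begin{lemma}
\label{llin}
For each topology in $\mathcal{Q}$ there is a constant Hermitian positive semidefinite matrix $L$ with
\[
g=-Lx,\qquad V=\tfrac12\ip{x}{Lx},\qquad \ker L=\mathcal{D}.
\]
\end{lemma}
\begin{IEEEproof}
The least-squares residual $(x_i-x_i^{d,j})_{i\in S_j}$, padded with zeros, equals $P_jx$, where $P_j$ is the orthogonal projector onto the vectors supported on $S_j$ and orthogonal to $\mathcal{D}$. Take $L=\sum_jP_j$. Then $g=-Lx$ and $\ip{x}{Lx}=\sum_j\|P_jx\|^2=2V$, and $\mathcal{D}\subseteq\ker L$. If $Lx=0$, then $V=0$, so $x_i=b_j+h_jc_i$ on each $S_j$. Adjacent cameras have the same $(b_j,h_j)$, since their affine functions agree at two distinct points. By TC1 and TC2, $x\in\mathcal{D}$.
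\end{IEEEproof}

Let $\lambda$ and $\Lambda$ be the smallest and largest positive eigenvalues of $L$. Diagonalizing $L$ gives
\begin{equation}
2\lambda V\leq\|g\|^2\leq2\Lambda V.
\label{espec}
\end{equation}
Two rates compete:
\[
\Omega=\tfrac{\pi}{2}k_\omega,\qquad \kappa=k_+\Lambda.
\]
The first is the turning speed of a robot whose goal is to its side. The second limits how fast the motion vectors change, since $\|\dot g\|=\|L\dot x\|\leq\kappa\|g\|$. We measure the alignment of the team by
\[
F=\sum_i\rho_ia_i,\qquad a_i=|\ip{u_i}{g_i}|=\rho_i\cos\delta_i.
\]

\begin{lemma}
\label{lineq}
For any gains, almost everywhere along a trajectory,
\begin{align}
\dot V&\leq-k_-F,\label{eV}\\
\dot F&\geq(\Omega-\kappa)\|g\|^2-(\Omega+\tfrac32\kappa)F.\label{eF}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $\dot V=-\ip{g}{\dot x}=-\sum_ik_i\rho_ia_i$, which gives (\ref{eV}).

The functions $\rho_i$ and $a_i$ are locally absolutely continuous. Fix a time $t_0$ at which they are differentiable and (\ref{euni}) holds. The function $a_i(t)-\sigma_i(t_0)\ip{u_i(t)}{g_i(t)}$ is nonnegative and vanishes at $t_0$, so its derivative vanishes there. By (\ref{euni})--(\ref{elaw}),
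\begin{align}
\dot a_i&=k_\omega\rho_i\delta_i\sin\delta_i+\sigma_i\ip{u_i}{\dot g_i}\nonumber\\
&\geq\Omega(\rho_i-a_i)-|\dot g_i|.
\label{ea}
\end{align}
Here we used $\delta\sin\delta\geq\frac\pi2(1-\cos\delta)$ for $|\delta|\leq\pi/2$, which is the chord bound $\tan(\delta/2)\leq2\delta/\pi$ for a convex function on $[0,\pi/2]$. Since also $\dot\rho_i\geq-|\dot g_i|$,
\begin{equation}
\dot F\geq\Omega(\|g\|^2-F)-\sum_i(\rho_i+a_i)|\dot g_i|.
\label{eF0}
\end{equation}
Finally, $a_i\leq\rho_i$ gives $(\rho_i+a_i)^2\leq\rho_i^2+3\rho_ia_i$, so the last sum is at most
\[
\frac\kappa2\sum_i(\rho_i+a_i)^2+\frac{\|\dot g\|^2}{2\kappa}
\leq\kappa\|g\|^2+\frac32\kappa F.
\]
This proves (\ref{eF}).
\end{IEEEproof}

In words, the cost falls when $F$ is large, and if $\kappa<\Omega$ then $F$ grows when it is small. The main result combines these two facts.

\begin{theorem}
\label{tmain}
Under the assumptions of Section~\ref{ssys}, fix any topology in $\mathcal{Q}$, in particular any in $\mathcal{P}$. Suppose that $\kappa<\Omega$, that is,
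\begin{equation}
k_v\,r_+\,\Lambda<\tfrac{\pi}{2}\,k_\omega.
\label{egain}
\end{equation}
Then there is $\gamma>0$ such that every trajectory under (\ref{elaw}) satisfies $V(t)\leq2V(0)e^{-2\gamma t}$, and its positions converge exponentially to a point of $\mathcal{D}$.
\end{theorem}
\begin{IEEEproof}
Put
\[
W=V-\eta F,\qquad \eta=\min\Big\{\frac{k_-}{3\Omega},\frac1{4\Lambda}\Big\},
\]
and $\gamma=\eta\lambda(\Omega-\kappa)$. As $0\leq F\leq\|g\|^2\leq2\Lambda V$, we have $V/2\leq W\leq V$. As $\eta(\Omega+\frac32\kappa)\leq k_-$, Lemma~\ref{lineq} and (\ref{espec}) give
\begin{equation}
\dot W\leq-\eta(\Omega-\kappa)\|g\|^2\leq-2\gamma V\leq-2\gamma W.
\label{eW}
\end{equation}
Hence $V(t)\leq2W(t)\leq2V(0)e^{-2\gamma t}$, and
\begin{equation}
\|\dot x\|\leq k_+\|g\|\leq2k_+\sqrt{\Lambda V(0)}\,e^{-\gamma t}.
\label{espeed}
\end{equation}
So $x(t)$ converges exponentially. Its limit has $V=0$, and lies in $\mathcal{D}$ by Lemma~\ref{llin}.
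\end{IEEEproof}

The proof of the main result is now complete. We record three by-products.

\begin{corollary}
\label{cstrict}
For any gains and any topology in $\mathcal{Q}$, the cost $V$ decreases strictly along a trajectory for as long as $x\notin\mathcal{D}$.
\end{corollary}
\begin{IEEEproof}
By (\ref{eV}), $V$ does not increase. If it is constant on an interval, then all $a_i$ vanish there, so $v=0$ and $\dot g=0$. Now (\ref{ea}) reads $0\geq\Omega\rho_i$, so $Lx=0$.
\end{IEEEproof}

\begin{corollary}
\label{ccos}
If the speed in (\ref{elaw}) is replaced by the projection $v_i=k_i\ip{u_i}{g_i}$, as in \cite{Zhao18}, then Theorem~\ref{tmain} holds without (\ref{egain}).
\end{corollary}
\begin{IEEEproof}
Now $\dot V\leq-k_-\|a\|^2$ and $\|\dot g\|\leq\kappa\|a\|$. Inequality (\ref{eF0}) still holds and gives
\begin{align*}
\dot F&\geq\Omega\|g\|^2-(\Omega+2\kappa)\|g\|\|a\|\\
&\geq\frac\Omega2\|g\|^2-\frac{(\Omega+2\kappa)^2}{2\Omega}\|a\|^2.
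\end{align*}
For small $\eta>0$ we get $\dot W\leq-\eta\Omega\|g\|^2/2$, and conclude as before.
\end{IEEEproof}

\begin{corollary}
\label{csample}
Under the hypotheses of Theorem~\ref{tmain}, let the inputs (\ref{elaw}) be computed with period $T$ and held in between. There is $T_0>0$ such that, for $T\leq T_0$ and every initial state, the positions converge exponentially to a point of $\mathcal{D}$.
\end{corollary}
\begin{IEEEproof}
We use the standard device of a smooth upper bound for $W$ (cf.\ \cite{Clarke97}). At a sampling time $t_0$, freeze $w_i=e^{\iu\delta_i(t_0)}u_i(t_0)$ and set
\[
\widetilde W=V-\eta\sum_i\ip{w_i}{g_i}\ip{u_i}{g_i}.
\]
Then $\widetilde W\geq W$, with equality at $t_0$. The computation leading to (\ref{eW}) bounds the right derivative of $\widetilde W$ at $t_0$ by $-2\gamma V(t_0)$. During a period $T\leq1$, the vectors $\dot x,\ddot x,g,\dot g,\ddot g$ are $O(\sqrt{V(t_0)})$ and $\dot u,\ddot u$ are bounded, uniformly in the state. So the second derivative of $\widetilde W$ is at most $2CV(t_0)$, for a constant $C>0$. For $T\leq\min\{1,\gamma/C\}$, Taylor's formula yields
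\[
W(t_0+T)\leq W(t_0)-\gamma TV(t_0)\leq(1-\gamma T)W(t_0).
\]
The sampled costs, and hence the displacements per period, decay geometrically.
\end{IEEEproof}

\begin{remark}
\label{rsize}
As in \cite{Aranda19}, the target is the set $V=0$. It includes the configurations with all robots at one point, and \cite{Aranda19} sets degenerate arrangements aside. Collapse is exceptional in the following sense. Since $Lc=0$, adding $\zeta c$ to the positions of a trajectory gives another trajectory, and the limit has size zero for exactly one $\zeta\in\mathbb{C}$. By (\ref{espeed}), collapse also cannot occur from positions close enough to a formation of positive size.
\end{remark}

\section{Necessity of the gain condition}
\label{snec}
The first example is an exact solution, available for every topology.

\begin{proposition}
\label{psharp}
Fix a topology in $\mathcal{Q}$ and any gains $k_v,k_\omega>0$. Give all cameras the constant scale $r=\Omega/(k_v\Lambda)$. Then there are smooth trajectories, with initial positions arbitrarily close to any given $x^\circ\in\mathcal{D}$, along which $V$ has a positive limit.
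\end{proposition}
\begin{IEEEproof}
Let $L\xi=\Lambda\xi$ with $\|\xi\|=1$. Solve
\[
\dot\delta=\Omega\sin\delta-k_\omega\delta,\qquad \dot B=-\Omega e^{-\iu\delta}B,
\]
with $0<\delta(0)<\pi/2$ and any $B(0)\neq0$. The right side of the first equation vanishes at $0$ and $\pi/2$, is positive between them, and has slope $-k_\omega$ at $\pi/2$. So $\delta$ tends to $\pi/2$ exponentially without reaching it. Consequently $\cos\delta$ is integrable, and
\[
|B(t)|=|B(0)|\exp\Big(-\Omega\int_0^t\cos\delta\Big)
\]
has a positive limit.

Set $x=x^\circ+B\xi$, so that $g=-\Lambda B\xi$. Robots with $\xi_i=0$ have $g_i=0$ and stay at rest. For the others, set $u_i=e^{-\iu\delta}g_i/\rho_i$, so that $\sigma_i=1$ and $\delta_i=\delta$. Since $k_i=\Omega/\Lambda$,
\begin{gather*}
\dot x_i=k_ie^{-\iu\delta}g_i=k_i\rho_iu_i,\\
\tfrac{d}{dt}\arg u_i=\Omega\sin\delta-\dot\delta=k_\omega\delta.
\end{gather*}
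These are (\ref{euni}) and (\ref{elaw}). Finally, $V=\Lambda|B|^2/2$.
\end{IEEEproof}

If (\ref{egain}) fails, this scale $r$ is at most $r_+$. Thus, for each topology, (\ref{egain}) is \emph{necessary and sufficient} for all trajectories to converge under all scales that are bounded by $r_+$ and stay away from zero.

For a concrete case in $\mathcal{P}$, take one camera, $n=3$, $c_l=e^{2\pi\iu l/3}$, $x^\circ=c$, $\xi=\bar c/\sqrt3$ and $k_vr=\pi k_\omega/2$. The fitted similarity is always the identity, and the state never meets a discontinuity of the law. Yet each robot approaches a circular orbit around its goal. The limit set lies on the discontinuity $|\delta_i|=\pi/2$ and is not invariant, which is where the argument of \cite{Aranda19} breaks down.

Excluding a null set of scales or of initial states does not rescue the unrestricted statement. Neither does passing to Filippov solutions \cite{Filippov88}, whose velocities at a discontinuity are convex combinations of the limiting ones.

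\begin{proposition}
Let $m=1$, $n=5$ and $c_l=e^{2\pi\iu l/5}$, with a constant scale $r$ such that $k=k_vr>5\Omega$. There is a nonempty open set of initial states from which no trajectory exists on all of $[0,\infty)$, and from which every Filippov solution comes to rest with $V>0$.
\end{proposition}
\begin{IEEEproof}
Put $s_i=\ip{u_i}{g_i}$ and $N_{il}=\ip{u_i}{L_{il}u_l}$. Then
\begin{equation}
\dot s_i=\omega_i\sigma_i\rho_i\sin\delta_i-(Nv)_i.
\label{es}
\end{equation}
For either kind of solution, wherever $a_i=|s_i|>0$,
\begin{equation}
\dot a_i\leq\Omega\rho_i-k\Big(N_{ii}\rho_i-\sum_{l\neq i}|N_{il}|\rho_l\Big).
\label{etrap}
\end{equation}
Consider the state $x_l=c_l-c_l^2/10$, $u_l=\iu c_l^2$. Since $L=I-(\mathbf{1}\mathbf{1}^*+cc^*)/5$, it has $g_l=c_l^2/10$, $s=0$, $N_{ii}=3/5$ and $N_{il}=1/10$ for $l\neq i$. The right side of (\ref{etrap}) is then $(\Omega-k/5)/10<0$, and $kN-\Omega I$ is strictly diagonally dominant. Choose a bounded neighborhood $U$ of this state in which that right side stays below a negative constant, all $\rho_i>0$, and $kN-\Omega I$ is invertible.

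Velocities are bounded in $U$. Hence a solution starting close enough to the chosen state reaches $s=0$ inside $U$, and keeps $s=0$ while in $U$. For a trajectory this makes $V$ constant and positive on an interval, contrary to Corollary~\ref{cstrict}. For a Filippov solution with $s=0$, the input $(v_i,\omega_i)$ lies on the segment joining $\pm(k\sigma_i\rho_i,k_\omega\delta_i)$, where $|\delta_i|=\pi/2$. Then (\ref{es}) becomes $0=(\Omega/k)v-Nv$. This forces $v=0$ and so $\omega=0$, and the solution stays at rest in $U$.
\end{IEEEproof}

\section{Practical discussion and conclusion}
We close with what the analysis means for an implementation.\\
$\bullet$ Condition (\ref{egain}) can be met without computing eigenvalues. Since $\|P_jx\|^2\leq\sum_{i\in S_j}|x_i|^2$, the value $\Lambda$ is at most the largest number of cameras controlling one robot. So $k_vr_+<\pi k_\omega/4$ suffices for every topology in $\mathcal{P}$, whatever the template and team size.\\
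$\bullet$ Camera height and zoom do affect convergence under (\ref{elaw}), but an upper bound on the image scale is enough to choose the gains. With the modified speed of Corollary~\ref{ccos}, that bound need not be known.\\
$\bullet$ Once the vectors $\bar r_ig_i$ are available, cycles and larger overlaps in the camera graph enter the analysis only through $\lambda$ and $\Lambda$.

\noindent\textit{Limitations:} We treat a fixed topology and ignore collisions. When (\ref{egain}) fails, we do not classify the initial states that still converge. Some lower restriction on the scales is also unavoidable: since $\dot V\geq-2\Lambda(\max_ik_i)V$, scales that are integrable in time keep a positive cost away from zero.

\end{document}
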